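\documentclass[a4paper,10pt,conference]{ieeeconf}
\usepackage{times,amsmath,amssymb}
\def\1{\mathbf{1}}
\def\R{\mathbb{R}}
\def\Sym{\mathfrak{S}}
\def\Tr{{\rm Tr}\,}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}

\title{\LARGE \bf Symmetric deadbeat strategies in the average consensus problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether agents that all play the same role, with constant weights, can reach their exact average as quickly as on a de Bruijn graph. For every fixed $k$ and infinitely many numbers $N$ of agents, we construct a vertex-transitive strategy of degree $\nu\le 2^{k-1}N^{1/k}$ that converges in $k$ steps. For $N=n!$ we construct a Cayley strategy of degree $N^{1/k+o(1)}$ that does the same. When $N$ is large, no linear strategy of the same degree is quicker. Bounded degree, however, is impossible: a nonnegative vertex-transitive strategy that converges in finite time has $N\le\nu^{2^{\nu-1}}$.
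\end{abstract}

\section{Introduction}

Computing an average over a network is a basic step in vehicle coordination, distributed estimation and decentralized learning \cite{OM,Takezawa}. In the simplest schemes, each of $N$ agents repeatedly replaces its state by a fixed linear combination of at most $\nu$ states. The exact average then takes at least $\log_\nu N$ steps.

Delvenne, Carli and Zampieri \cite{DCZ} attained this bound for $N=\nu^k$ with a block Kronecker strategy, whose graph is a de Bruijn graph. They compared it with stochastic Cayley strategies on Abelian groups, which are much slower: with self-loops, their essential spectral radius is at least $1-CN^{-2/(\nu-1)}$ \cite{CFSZ}. Cayley strategies do have one advantage, namely that the network looks the same from every agent. A de Bruijn graph does not have this property, since only $\nu$ of its vertices carry a self-loop. The comparison thus suggests a question. Must symmetry be given up in order to converge in the least possible time?

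The literature gives symmetry together with speed only in weaker senses. Ramanujan Cayley graphs \cite{LPS} have a rate of convergence that does not deteriorate with $N$, but a fixed symmetric matrix converges in finite time only if it is the averaging matrix itself. Weights that change with time give finite-time convergence on many sparse graphs, including highly symmetric ones \cite{HJOV,Takezawa,Nguyen}. The exact shuffles of \cite{DS87,AH,GJRS} also change their law from step to step.

For a fixed law, a nonnegative Cayley strategy that converges in $k$ steps is a $k$th convolution root of the uniform distribution on a group. Diaconis and Shahshahani \cite{DS86} determined which compact groups have a nonuniform square root, and Vyshnevetskiy and Zhmud' \cite{VZ} studied roots of any order on finite groups. These results concern existence. We need roots of very small support, and to our knowledge this problem has not been considered.

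In this paper we show that symmetry is compatible with optimal time, provided that the degree is allowed to grow. We give two families of nonnegative strategies that converge in $k$ steps. The first is vertex-transitive, has $N=n(n-1)\cdots(n-k+1)$ agents, and has degree at most $2^{k-1}N^{1/k}$. The second consists of Cayley strategies on the symmetric group, with $N=n!$ and degree at most $(500\,k\,n^{1/k})^n$. In both families, $k=\lceil\log_\nu N\rceil$ once $n$ is large in terms of $k$. In the first family the degree can be brought down to $4^{\sqrt{\log_2N}}$, at the price of a factor two in time.

We then show that the degree has to grow. This holds for Cayley strategies with weights of any sign, and for vertex-transitive strategies with nonnegative weights. We do not determine the least possible rate of growth.

Several ingredients are borrowed. The agents of the first family are the vertices of the cycle prefix digraphs of Faber, Moore and Chen \cite{FMC}. Its weights come from a sweep of lazy adjacent transpositions, as in Angel and Holroyd \cite{AH}, who obtain a uniform permutation from sweeps of decreasing lengths. The second family uses a chain of subgroups, as does \cite{DS87}, and the north-west corner rule of transportation theory. In both cases the point is to make one sparse matrix serve every level of the chain at once. The bound for vertex-transitive strategies adapts Landau's argument on conjugacy classes \cite{Landau}.

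Section II fixes notation and Section III states the problem. Sections IV and V present the two families. Section VI contains the lower bounds and a comparison with the strategies of \cite{DCZ}. The quadratic cost is estimated in Section VII, and Section VIII lists some open questions.

\section{Preliminaries on permutation groups}

We write $[n]=\{1,\dots,n\}$ and denote by $\Sym_n$ the group of permutations of $[n]$, with product $\sigma\tau=\sigma\circ\tau$. A group $G$ of permutations of a finite set $V$ is \emph{transitive} if for all $v,w\in V$ some $g\in G$ maps $v$ to $w$. In this case $gv$ is uniformly distributed on $V$ when $g$ is uniformly distributed on $G$. The group is \emph{regular} if the element mapping $v$ to $w$ is always unique.

The \emph{convolution} of two functions on $G$ is
$$(\pi*\pi')(g)=\sum_{h\in G}\pi(h)\pi'(h^{-1}g).$$
For probability distributions, it is the law of the product of two independent elements. We write $\pi^{*k}$ for the $k$th convolution power.

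The vector of all ones is $\1$, and $\|A\|_F^2=\Tr A^TA$. Logarithms are in base $2$ unless another base is shown.

\section{Problem formulation}

Let $V$ be a set of $N\ge2$ agents. A \emph{strategy} is a real matrix $P$, indexed by $V$, whose rows and columns sum to one. The states evolve by
$$x(t+1)=Px(t).$$
The \emph{degree} $\nu$ of $P$ is the largest number of nonzero entries in a row. As in \cite{DCZ}, the diagonal entry is counted.

Let $E=\frac1N\1\1^T$. We say that $P$ is \emph{deadbeat in $k$ steps} if $P^k=E$. Since $PE=EP=E$, this is the same as $(P-E)^k=0$.

A product of $k$ matrices of degree at most $\nu$ has at most $\nu^k$ nonzero entries in each row. Hence convergence in $k$ steps requires
\begin{equation}\label{count}
\nu^k\ge N,
\end{equation}
even if the matrices vary with time. We call a strategy that is deadbeat in $k$ steps \emph{time-optimal} if $\nu^{k-1}<N$. No linear strategy with the same $N$ and $\nu$ is then quicker.

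We consider two symmetry requirements.
\begin{itemize}
\item[(T)] $P$ is \emph{transitive}: there is a transitive group $G$ of permutations of $V$ such that $P_{gv,gw}=P_{v,w}$ for all $g\in G$ and $v,w\in V$.
\item[(C)] $P$ is a \emph{Cayley strategy}: $V$ is a group $G$, not necessarily Abelian, and $P_{g,h}=\pi(g^{-1}h)$ for some function $\pi$, called the generator.
\end{itemize}
Condition (C) is condition (T) with a regular group. The degree of a Cayley strategy is the size of the support of $\pi$. It is deadbeat in $k$ steps if and only if $\pi^{*k}$ is the uniform distribution.

Our problem is to find how closely (\ref{count}) can be approached under (T) or (C).

\section{Sweep strategies}

\subsection{Definition}

Fix integers $1\le k<n$ and put $d=n-k+1$. The agents are the words $w=w_1\dots w_k$ made of $k$ \emph{distinct} letters of $[n]$. Thus
$$N=n(n-1)\cdots d\ \ge\ d^k.$$
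For $1\le j<k$, let $S_j$ be the permutation matrix that exchanges the letters in positions $j$ and $j+1$, and let
$$R_j=\frac{I+(n-j)S_j}{n-j+1}.$$
Let $R_k$ be the average over the last letter:
$$(R_kx)_w=\frac1d\sum_{a\notin\{w_1,\dots,w_{k-1}\}}x_{w_1\dots w_{k-1}a}.$$
The \emph{sweep strategy} is the matrix
\begin{equation}\label{sweep}
M=R_kR_{k-1}\cdots R_1.
\end{equation}
The factors serve only to define the weights. One step of the strategy is one multiplication by $M$.

\begin{example}
For $k=2$ the update is
$$x^+_{ab}=\frac1n\sum_{c\ne a}x_{ca}+\frac1{n(n-1)}\sum_{c\ne a}x_{ac}.$$
This is the de Bruijn update $\frac1n\sum_c x_{ca}$, in which the missing state $x_{aa}$ has been replaced by the mean of the states $x_{ac}$. After one step, $x_{ab}=f(a)$ for some function $f$. After two steps, every state equals $\frac1n\sum_cf(c)$.
\end{example}

\subsection{Convergence}

For $0\le j\le k$, let $F_j$ be the space of vectors $x$ such that $x_w$ depends only on $w_1,\dots,w_j$. So $F_k$ is the whole space and $F_0$ consists of the constant vectors. For $j\ge1$ and $x\in F_j$, with $x_w=f(w_1,\dots,w_j)$, define $Q_jx\in F_{j-1}$ by
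$$(Q_jx)_w=\frac1{n-j+1}\sum_{a\notin\{w_1,\dots,w_{j-1}\}}\!\!\!\!f(w_1,\dots,w_{j-1},a).$$

\begin{lemma}\label{lem:sweep}
If $1\le j\le k$ and $x\in F_j$, then
$$R_k\cdots R_jx=Q_jx.$$
\end{lemma}

\begin{proof}
We use descending induction on $j$. For $j=k$ this is the definition of $R_k$. Let $j<k$. Since $R_jx\in F_{j+1}$, the induction hypothesis gives $R_k\cdots R_jx=Q_{j+1}R_jx$.

Fix $w$ and write $\varphi(a)=f(w_1,\dots,w_{j-1},a)$. Then $(Q_{j+1}x)_w=\varphi(w_j)$ and
$$(Q_{j+1}S_jx)_w=\frac1{n-j}\sum_{a\notin\{w_1,\dots,w_j\}}\varphi(a).$$
In $(Q_{j+1}R_jx)_w$, each letter outside $\{w_1,\dots,w_{j-1}\}$ therefore has weight $1/(n-j+1)$. This is $(Q_jx)_w$.
\end{proof}

\begin{proposition}\label{prop:sweep}
The matrix $M$ is a nonnegative transitive strategy. It is deadbeat in $k$ steps, and its degree satisfies
$$\nu\le2^{k-1}d\le2^{k-1}N^{1/k}.$$
\end{proposition}

\begin{proof}
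Each $R_j$ is symmetric and stochastic, so $M$ is doubly stochastic. The group $\Sym_n$ acts transitively on the words by renaming the letters, and this action commutes with every $R_j$. The factor $R_k$ has degree $d$ and the other factors have degree $2$, which gives the bound on $\nu$.

Let $x\in F_j$ with $j\ge1$. The matrices $S_1,\dots,S_{j-1}$ only permute the first $j$ positions, so $R_{j-1}\cdots R_1x\in F_j$. Lemma \ref{lem:sweep} then gives
\begin{equation}\label{flag}
MF_j\subseteq F_{j-1}.
\end{equation}
Hence $M^kx$ is constant for every $x$. Since $M$ preserves the average, $M^k=E$.
\end{proof}

For fixed $k$, the degree is thus within a constant factor of the bound (\ref{count}). Some other choices of the parameters are worth recording.

\begin{corollary}\label{cor:sweep}
Let $k\ge2$.
\begin{itemize}
\item[(i)] If $d\ge2^{(k-1)^2}$, then $M$ is time-optimal.
\item[(ii)] If $d=2^{r(k-1)}$ for a positive integer $r$, then
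$$k\le\Big(1+\frac1r\Big)\log_\nu N,\quad \log\nu\le\frac{r+1}{\sqrt r}\sqrt{\log N}.$$
\item[(iii)] If $k=n-1$, then $M$ is a Cayley strategy on $\Sym_n$ of degree at most $2^{n-1}$.
\end{itemize}
\end{corollary}

\begin{proof}
In case (i), $\nu^{k-1}\le2^{(k-1)^2}d^{k-1}\le d^k<N$. In case (ii), both inequalities follow from $\log\nu\le(r+1)(k-1)$ and $\log N\ge rk(k-1)$. In case (iii), $d=2$ and $\Sym_n$ acts regularly on the words.
\end{proof}

\section{The quickest possible Cayley strategies}

The Cayley strategy of Corollary \ref{cor:sweep}(iii) uses $n-1$ steps, whereas for degree $2^{n-1}$ the bound (\ref{count}) is only about $\log n$. We now build Cayley strategies on $\Sym_n$ that meet the bound. The idea is to start from a uniform permutation and to sort it partially, at finer and finer scales, while keeping an invariance property at each scale.

\subsection{Partial sorting}

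Let $\Pi_0,\dots,\Pi_\ell$ be partitions of $[n]$ into nonempty intervals, called blocks. We assume that $\Pi_0=\{[n]\}$ and that each partition refines the previous one. Let $Y_i$ be the group of permutations that map every block of $\Pi_i$ onto itself, and let $Y_{\ell+1}$ be the trivial group. Then
$$\Sym_n=Y_0\supseteq Y_1\supseteq\dots\supseteq Y_{\ell+1}.$$

Fix $0\le i\le\ell$ and $\sigma\in\Sym_n$. The \emph{table} of $\sigma$ at level $i$ is the array
$$T(B,D)=|D\cap\sigma^{-1}(B)|,\qquad B,D\in\Pi_i.$$
Its row $B$ sums to $|B|$. We can therefore cut $B$ into consecutive, possibly empty, intervals $A_{B,D}$ of lengths $T(B,D)$, listed in the left-to-right order of the blocks $D$. These intervals depend on the table only.

Let $\mathcal S_i(\sigma)$ be the set of permutations that map $D\cap\sigma^{-1}(B)$ onto $A_{B,D}$ for all $B,D\in\Pi_i$. This set is nonempty, and it has three properties.
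\begin{itemize}
\item[(a)] $\mathcal S_i(\sigma)\subseteq Y_i\sigma$. Indeed, its elements send each point to the same block of $\Pi_i$ as $\sigma$ does.
\item[(b)] $\mathcal S_i(\sigma y)=\mathcal S_i(\sigma)y$ for $y\in Y_i$. Indeed, $D\cap(\sigma y)^{-1}(B)=y^{-1}(D\cap\sigma^{-1}(B))$, and in particular $\sigma y$ and $\sigma$ have the same table.
\item[(c)] If $\tau\in\mathcal S_i(\sigma)$, then $\tau(D)\cap B=A_{B,D}$ for all $B,D\in\Pi_i$.
\end{itemize}

We now define random permutations $\sigma_0,\dots,\sigma_{\ell+1}$. The first is the identity. Given $\sigma_0,\dots,\sigma_i$, we draw $\sigma_{i+1}$ uniformly from $\mathcal S_i(\sigma_i)$. In particular $\sigma_1$ is uniform on $\Sym_n$. Our generator $\pi$ is the law of $\sigma_{\ell+1}$. The randomness serves only to define the numbers $\pi(g)$, and the strategy itself is deterministic.

\begin{lemma}\label{lem:root}
The distribution $\pi^{*(\ell+1)}$ is uniform on $\Sym_n$.
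\end{lemma}

\begin{proof}
Let $\pi_i$ be the law of $\sigma_i$, and let $\eta_i$ be the uniform distribution on $Y_i$. We claim that, for $1\le i\le\ell+1$, the law $\pi_i$ is invariant under right multiplication by $Y_{i-1}$. This is clear for $i=1$. If it holds for some $i\le\ell$, then $\pi_i$ is also invariant under the subgroup $Y_i$, and by (b) so is $\pi_{i+1}$. This proves the claim, which can be written $\pi_i=\pi_i*\eta_{i-1}$.

By (a) and the nesting of the groups, $\sigma_{\ell+1}\in Y_i\sigma_i$. Hence $\eta_i*\pi=\eta_i*\pi_i$, and so
\begin{equation}\label{chain}
\eta_i*\pi=\eta_i*\pi*\eta_{i-1},\qquad1\le i\le\ell+1.
\end{equation}
We deduce that $\pi^{*t}=\pi^{*t}*\eta_{\ell+1-t}$ for $0\le t\le\ell+1$. This is trivial for $t=0$. If it holds for some $t\le\ell$, then (\ref{chain}) gives
$$\pi^{*(t+1)}=\pi^{*t}*\eta_{\ell+1-t}*\pi=\pi^{*(t+1)}*\eta_{\ell-t}.$$
For $t=\ell+1$ we obtain $\pi^{*t}=\pi^{*t}*\eta_0=\eta_0$.
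\end{proof}

\subsection{The degree}

The support of $\pi$ is small because the tables met in the construction have few nonzero entries.

\begin{lemma}\label{lem:support}
Let $m_1,\dots,m_\ell$ be integers between $2$ and $m$, and let $p_i=m_1\cdots m_i$. Suppose that each block of $\Pi_{i-1}$ is a union of $m_i$ blocks of $\Pi_i$, that the blocks of $\Pi_\ell$ have at most $b$ points, and that $\ell mp_\ell\le n$. Then the support of $\pi$ has at most $(16e^2b)^n$ elements.
\end{lemma}

\begin{proof}
Let $T_i$ be the table of $\sigma_i$ at level $i$, and let $z_i$ be its number of nonzero entries. We have $z_0=1$, and we put $p_0=1$. We show by induction that, for $1\le i\le\ell$, the nonzero entries of $T_i$ lie in a set of at most $imp_i$ positions that is determined by $T_{i-1}$.

The nonempty intervals $A_{B,D}$ defined by $T_{i-1}$ form a partition of $[n]$ into $z_{i-1}$ intervals. Its common refinement with $\Pi_i$ has at most $z_{i-1}+p_i-1$ intervals. Suppose that $T_i(B',D')\ne0$, and let $B\supseteq B'$ and $D\supseteq D'$ be the corresponding blocks of $\Pi_{i-1}$. By (c), $B'$ meets $A_{B,D}$. There are thus at most $z_{i-1}+p_i-1$ choices for the pair $(B',D)$, and then $m_i$ choices for $D'$. Moreover $z_{i-1}-1\le(i-1)mp_{i-1}$, trivially for $i=1$ and by induction otherwise. So the number of positions is at most
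$$m_i\big((i-1)mp_{i-1}+p_i\big)\le imp_i,$$
as claimed.

Put $s=imp_i$ and $j=\ell-i$. The hypotheses give $s\le n/2^j$. The entries of $T_i$ are nonnegative integers with sum $n$. Given $T_{i-1}$, the number of possible tables $T_i$ is therefore at most
$$\binom{n+s}{s}\le\Big(\frac{2en}{s}\Big)^s\le\big(2^{j+1}e\big)^{n/2^j},$$
because the middle expression increases with $s$ on $(0,n]$. Since $\sum_{j\ge0}2^{-j}=2$ and $\sum_{j\ge0}(j+1)2^{-j}=4$, there are at most $(16e^2)^n$ possible tables $T_\ell$.

Finally, by (c), $T_\ell$ determines the set $\sigma_{\ell+1}(D)$ for each $D\in\Pi_\ell$. This leaves at most $\prod_D|D|!\le b^n$ possibilities for $\sigma_{\ell+1}$.
\end{proof}

It remains to choose the partitions.

\begin{proposition}\label{prop:cayley}
For all $n\ge2$ and $k\ge1$, there is a nonnegative Cayley strategy on $\Sym_n$ that is deadbeat in $k$ steps and has degree
$$\nu\le\big(500\,k\,n^{1/k}\big)^n.$$
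\end{proposition}

\begin{proof}
Let $m=\lceil n^{1/k}\rceil$, so that $2\le m\le2n^{1/k}$, and let $L=n/(km)$. If $L<2$, the uniform distribution is a suitable generator, since $n!\le(2km)^n$.

Suppose that $L\ge2$. Let $a$ be the integer with $m^a\le L<m^{a+1}$, and let $m'=\lfloor L/m^a\rfloor$. Take for $m_1,\dots,m_\ell$ the list made of $a$ copies of $m$, followed by $m'$ if $m'\ge2$. Then $p_\ell=m^am'$ satisfies $L/2<p_\ell\le L$, so that $\ell\ge1$. Moreover,
$$m^{\ell-1}<p_\ell\le n/m\le m^{k-1}.$$
Hence $\ell+1\le k$ and $\ell mp_\ell\le kmL=n$.

Let $\Pi_i$ be obtained by cutting $[n]$ after the points $\lfloor jn/p_i\rfloor$, $1\le j<p_i$. These partitions are nested as Lemma \ref{lem:support} requires, and the blocks of $\Pi_\ell$ have at most $\lceil n/p_\ell\rceil\le2km$ points. By Lemma \ref{lem:root}, $\pi^{*k}$ is uniform. By Lemma \ref{lem:support},
$$\nu\le(32e^2km)^n\le\big(64e^2kn^{1/k}\big)^n,$$
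and $64e^2<500$.
\end{proof}

\begin{corollary}\label{cor:cayley}
The strategy of Proposition \ref{prop:cayley} is time-optimal if $n\ge(500k)^{k^2}$. If $n\to\infty$ and $k=o(\log n/\log\log n)$, then
$$\nu=N^{(1+o(1))/k},\qquad N=n!.$$
\end{corollary}

\begin{proof}
We use $N>(n/e)^n$. In the first case $n^{1/k}\ge(500k)^k$, so
$$\nu^{k-1}\le\big((500k)^{k-1}n^{1-1/k}\big)^n\le\Big(\frac n{500k}\Big)^n<N.$$
In the second case, (\ref{count}) and Proposition \ref{prop:cayley} give
$$1\le\frac{k\log\nu}{\log N}\le\frac{\log n+k\log(500k)}{\log n-\log e},$$
and the right-hand side tends to $1$.
\end{proof}

In the language of card shuffling, for fixed $k$ there is a shuffle of $n$ cards with $(n!)^{1/k+o(1)}$ possible outcomes whose $k$-fold repetition is exactly uniform. The exponent cannot be lowered.

\section{The price of symmetry}

De Bruijn graphs give deadbeat strategies of degree $2$ on arbitrarily many agents. We now show that this feature is lost under symmetry, however many steps are allowed. Both bounds come from the following identity.

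\begin{lemma}\label{lem:trace}
Let $P$ be deadbeat, and let $g$ be a permutation of $V$ with $P_{gv,gw}=P_{v,w}$ for all $v,w$. Then
\begin{equation}\label{trace}
\sum_{v\in V}P_{v,gv}=1.
\end{equation}
In particular $\Tr P=1$, and if $P$ is transitive then every diagonal entry equals $1/N$.
\end{lemma}

\begin{proof}
The permutation matrix $U$ of $g$ commutes with the nilpotent matrix $P-E$. So $(P-E)U$ is nilpotent, and $\Tr PU=\Tr EU=1$.
\end{proof}

\subsection{Cayley strategies}

For Cayley strategies, (\ref{trace}) is a form of the elementary fact that a convolution root of the uniform distribution is nilpotent in every nontrivial irreducible representation.

\begin{proposition}\label{prop:class}
Let $\pi$ generate a deadbeat Cayley strategy on $G$, with weights of any sign. Then $\sum_{h\in C}\pi(h)=|C|/N$ for every conjugacy class $C$. Hence $\nu$ is at least the number of conjugacy classes of $G$.
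\end{proposition}

\begin{proof}
Apply (\ref{trace}) to left multiplication by $g\in C$. This gives $\sum_v\pi(v^{-1}gv)=1$, and each element of $C$ occurs $N/|C|$ times in the sum.
\end{proof}

For an Abelian group this forces $\nu=N$. In general, it is proved in \cite{BMT} that for every $\epsilon>0$ there is $\delta>0$ such that every group of order $N\ge3$ has at least $\delta\log N/(\log\log N)^{3+\epsilon}$ conjugacy classes. The same lower bound therefore holds for $\nu$.

\subsection{Transitive strategies}

When the group is not regular, many of its elements map an agent to the same neighbor, and counting classes no longer bounds $\nu$. We use instead the fact that (\ref{trace}) is a linear equation with integer coefficients in the weights.

\begin{proposition}\label{prop:landau}
Let $P$ be a nonnegative transitive deadbeat strategy whose positive entries take $r$ distinct values. Then
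$$N\le\nu^{2^{r-1}}\le\nu^{2^{\nu-1}}.$$
\end{proposition}

\begin{proof}
Let $\theta_1>\dots>\theta_r$ be these values. By transitivity, $\theta_i$ occurs the same number $a_i\ge1$ of times in every row. Thus $\sum_ia_i=\nu$ and $\sum_i\theta_ia_i=1$, and in particular $r\le\nu$.

Let $G$ be as in (T). For $g\in G$, let $X_i(g)$ be the number of agents $v$ with $P_{v,gv}=\theta_i$. Then
\begin{equation}\label{two}
\sum_{i=1}^r\theta_iX_i(g)=1,\qquad\frac1{|G|}\sum_{g\in G}X_i(g)=a_i.
\end{equation}
The first equality is (\ref{trace}). The second holds because $gv$ is uniform on $V$ when $g$ is uniform on $G$.

Let $\theta_s=1/N$ be the diagonal value. We claim that
\begin{equation}\label{rec}
\nu\,\theta_{j+1}\ge\theta_1\cdots\theta_j,\qquad0\le j<s.
\end{equation}
For $j=0$ this reads $\nu\theta_1\ge1$, which is clear. Let $1\le j<s$, and put $X(g)=(X_1(g),\dots,X_j(g))$ and $a=(a_1,\dots,a_j)$. Consider the linear program
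$$\min\sum_gc_g\quad\mbox{subject to}\quad c_g\ge0,\ \ \sum_gc_gX(g)=a.$$
Since $j<s$, the vector $X(g)$ is zero when $g$ is the identity. So by (\ref{two}) we get a feasible point by taking $c_g=0$ at the identity and $c_g=1/|G|$ elsewhere. The minimum is therefore \emph{strictly} less than one. A basic optimal solution gives
$$a=\sum_{h=1}^qc_hX(g_h),\qquad c_h>0,\qquad c:=\sum_{h=1}^qc_h<1,$$
where $q\ge1$ and the vectors $X(g_h)$ are linearly independent.

Choose a set $H$ of $q$ coordinates such that the integer matrix $Z=(X_i(g_h))_{i\in H,\,h\le q}$ is nonsingular. By Cramer's rule, $c$ is an integer multiple of $1/|\det Z|$. Hence $1-c\ge1/|\det Z|$.

Now multiply row $i$ of $Z$ by $\theta_i$. By (\ref{two}), the resulting columns are nonnegative with sums at most one, so their Euclidean norms are at most one. Hadamard's inequality gives $|\det Z|\prod_{i\in H}\theta_i\le1$. As every $\theta_i\le1$, we obtain
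$$1-c\ge\theta_1\cdots\theta_j.$$
On the other hand, (\ref{two}) also gives
$$\sum_{i\le j}\theta_ia_i=\sum_hc_h\sum_{i\le j}\theta_iX_i(g_h)\le c.$$
Therefore $\nu\theta_{j+1}\ge\sum_{i>j}\theta_ia_i\ge1-c$, which proves (\ref{rec}).

By induction, (\ref{rec}) implies $1/\theta_{j+1}\le\nu^{2^j}$ for $0\le j<s$. Taking $j=s-1$ gives $N\le\nu^{2^{s-1}}\le\nu^{2^{r-1}}$.
\end{proof}

In particular $\nu\ge(1-o(1))\log\log N$ for such strategies.

\subsection{Comparison with the block Kronecker strategy}

For a fixed number $k$ of steps, the degrees compare as follows.
\begin{center}
\begin{tabular}{l|l|l}
Strategy & Agents $N$ & Degree\\ \hline
Block Kronecker \cite{DCZ} & $n^k$ & $N^{1/k}$\\
Sweep & $n!/(n-k)!$ & $\le2^{k-1}N^{1/k}$\\
Cayley on $\Sym_n$ & $n!$ & $N^{1/k+o(1)}$\\
Abelian Cayley & any & $N$
\end{tabular}
\end{center}
In this regime the handicap of the Cayley strategies considered in \cite{DCZ} is due to commutativity. For fixed $\nu$ the situation is different: by Proposition \ref{prop:landau}, a large nonnegative deadbeat strategy must give its agents different roles, as the block Kronecker strategy does.

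\section{LQR cost}

We finally consider the second criterion of \cite{DCZ}. Let $\gamma\ge0$ and suppose that $\mathbb E\,x(0)x(0)^T=I$. The cost is
\begin{align*}
J&=\mathbb E\sum_{t\ge0}\big(\|x(t)-Ex(0)\|^2+\gamma\|x(t+1)-x(t)\|^2\big)\\
&=\sum_{t\ge0}\big(\|P^t-E\|_F^2+\gamma\|P^{t+1}-P^t\|_F^2\big).
\end{align*}

\begin{proposition}
Every deadbeat strategy has $J\ge(1+\gamma)(N-1)$. The sweep strategy (\ref{sweep}) has
$$J\le N\Big(\frac{1+2\gamma}{1-1/d}-\gamma\Big).$$
\end{proposition}

\begin{proof}
For the lower bound we keep only the term $t=0$. We have $\|I-E\|_F^2=N-1$. Since $\Tr P=1$ and $\|P\|_F\ge1$, we also have $\|P-I\|_F^2=\|P\|_F^2-2+N\ge N-1$.

For $M$, the terms with $t\ge k$ vanish. Let $t\le k$. By (\ref{flag}), the rank of $M^t$ is at most $\dim F_{k-t}\le N/d^t$. Its singular values are at most one, because it is doubly stochastic. Hence $\|M^t\|_F^2\le N/d^t$. Moreover $\|M^t-E\|_F^2=\|M^t\|_F^2-1$, and nonnegativity gives
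$$\|M^{t+1}-M^t\|_F^2\le\|M^{t+1}\|_F^2+\|M^t\|_F^2.$$
So $J\le N(1+\gamma+\gamma/d)\sum_{t\ge0}d^{-t}$, which is the stated bound.
\end{proof}

The upper bound is the leading term found in \cite{DCZ} for the deadbeat block Kronecker strategy of degree $d$. As $d\to\infty$, sweep strategies are asymptotically optimal among all deadbeat strategies, for every $\gamma$.

\section{Conclusions}

We have shown that, for every $k$, there are time-invariant transitive strategies, and even Cayley strategies, that reach the exact average in $k=\lceil\log_\nu N\rceil$ steps. We have also shown that deadbeat Cayley strategies, and nonnegative transitive ones, cannot have bounded degree as $N$ grows.

The following questions remain open.
\begin{itemize}
\item How slowly can the degree of a nonnegative transitive deadbeat strategy grow? Our bounds, $(1-o(1))\log\log N$ and $4^{\sqrt{\log N}}$, are far apart.
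\item What is the least degree of a deadbeat Cayley strategy on $\Sym_n$? It lies between the number of partitions of $n$ and $2^{n-1}$.
\item Can the factor $500k$ in Proposition \ref{prop:cayley} be replaced by a constant?
\item Does a bound like that of Proposition \ref{prop:landau} hold when negative weights are allowed?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AH} O. Angel and A. E. Holroyd. Perfect shuffling by lazy swaps. arXiv:1802.05200, 2018.

\bibitem{BMT} B. Baumeister, A. Mar\'oti, and H. P. Tong-Viet. Finite groups have more conjugacy classes. \emph{Forum Math.}, 29, 2017.

\bibitem{CFSZ} R. Carli, F. Fagnani, A. Speranzon, and S. Zampieri. Communication constraints in the average consensus problem. \emph{Automatica}, 44, 2008.

\bibitem{DCZ} J.-C. Delvenne, R. Carli, and S. Zampieri. Optimal strategies in the average consensus problem. arXiv:0708.3220, 2007.

\bibitem{DS86} P. Diaconis and M. Shahshahani. On square roots of the uniform distribution on compact groups. \emph{Proc. Amer. Math. Soc.}, 98, 1986.

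\bibitem{DS87} P. Diaconis and M. Shahshahani. The subgroup algorithm for generating uniform random variables. \emph{Probab. Engrg. Inform. Sci.}, 1, 1987.

\bibitem{FMC} V. Faber, J. W. Moore, and W. Y. C. Chen. Cycle prefix digraphs for symmetric interconnection networks. \emph{Networks}, 23, 1993.

\bibitem{GJRS} C. Groenland, T. Johnston, J. Radcliffe, and A. Scott. Perfect shuffling with fewer lazy transpositions. arXiv:2208.06629, 2022.

\bibitem{HJOV} J. M. Hendrickx, R. M. Jungers, A. Olshevsky, and G. Vankeerberghen. Graph diameter, eigenvalues, and minimum-time consensus. \emph{Automatica}, 50, 2014.

\bibitem{Landau} E. Landau. \"Uber die Klassenzahl der bin\"aren quadratischen Formen von negativer Discriminante. \emph{Math. Ann.}, 56, 1903.

\bibitem{LPS} A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. \emph{Combinatorica}, 8, 1988.

\bibitem{Nguyen} E. D. H. Nguyen, X. Jiang, B. Ying, and C. A. Uribe. On graphs with finite-time consensus and their use in gradient tracking. arXiv:2311.01317, 2023.

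\bibitem{OM} R. Olfati-Saber and R. M. Murray. Consensus problems in networks of agents with switching topology and time-delays. \emph{IEEE Trans. Automat. Control}, 49, 2004.

\bibitem{Takezawa} Y. Takezawa, R. Sato, H. Bao, K. Niwa, and M. Yamada. Beyond exponential graph: communication-efficient topologies for decentralized learning via finite-time convergence. arXiv:2305.11420, 2023.

\bibitem{VZ} A. L. Vyshnevetskiy and E. M. Zhmud'. Random walks on finite groups converging after finite number of steps. \emph{Algebra Discrete Math.}, 2008.

\end{thebibliography}

\end{document}
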